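# Direct Proofs for Interaction-Based Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note considers a network of agents that infer their hidden states from the scores they assign to one another. For this set-up, Sasso, Coluccia and Notarstefano established a closed form for the local Bayesian classifier and a convergence theorem for a distributed estimator of the unknown parameters. We give short, self-contained proofs of both theorems under the original hypotheses. The classifier follows from one exchange of a sum with a product, with no use of graphical-model theory. The convergence theorem follows from a one-sided bound on the agents' score histograms and a single projection inequality.

## I. Introduction

In many social and industrial networks, the only evidence about a member comes from the ratings it exchanges with other members, whose reliability is also unknown. Sasso, Coluccia and Notarstefano [1] describe this situation by a Bayesian model on a directed graph and prove two theorems. The first [1, Thm. III.1] expresses the local posterior of an agent through counts of the scores it gives and receives. The second [1, Thm. III.6] concerns the estimation of the model parameters by push-sum averaging and projected gradient steps, and states that all limit points are stationary. Since the learning scheme rests on both theorems, we treat both.

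*Literature review:* In [1] the classifier is derived by analyzing trails in a Bayesian network. A d-separation argument yields a conditional independence lemma, after which three kinds of neighbors are handled in three separate calculations. The later paper [2] restates the theorem and refers to [1] for its proof. The principle we use instead is the distributive law behind belief propagation [3], [4]. Related updates for block models with labeled edges appear in [5].

The convergence proof in [1] imports two results: a lemma on almost monotone sequences [6] and the geometric convergence of push-sum [7], [8]. For the latter, the reader is sent to the argument of [9], which combines a rank-one approximation of matrix products with a uniform lower bound on the push-sum weights. The alternative analysis in [10] uses the same two ingredients. Closest to our consensus argument is that of Gerencsér and Hendrickx [11], who shift the numerators by a multiple of the weights in order to contract the spread of the ratios in a randomized protocol. We combine such a shift with Doeblin's minorization idea [12] and the standard flooding estimate (see [9]). The projection and descent inequalities are classical [13] and also occur in [1]. Summing them against summable errors is common in inexact optimization, see, e.g., [14].

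*Statement of contributions:* The theorems belong to [1] and the elementary tools are known. Our contribution is a shorter route from the model to the theorems. First, we obtain the classifier from a single identity that covers all kinds of neighbors. Trails, d-separation and the independence lemma are not needed. Second, we observe that each agent's histogram dominates a fraction of the global one, and that this fraction tends to one geometrically. Because histograms are probability vectors, this one-sided bound controls the whole error. No rank-one approximation, uniform lower bound on the weights, or tracking of extreme ratios is required. One inequality then gives both descent and stationarity, without the sequence lemma or a fixed-point argument. The proofs use no result from the cited papers.

*Organization:* Section II recalls the model. Section III states the two theorems, and Section IV illustrates them on anomaly detection. The Appendix contains the complete proofs.

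## II. Bayesian Framework

We recall the set-up of [1], keeping most of its notation.

### A. Network model

The *score graph* is a digraph on $\{1,\dots,N\}$ without self-loops. Its edge set $E_S$ has $n$ elements, and $(i,j)\in E_S$ means that $i$ rates $j$. Every agent $i$ has in-degree $n_i\ge1$.

Messages travel on a possibly different digraph $G_{\rm cmm}(t)$, $t=0,1,\dots$, with the same vertices. Let $N^I_{{\rm cmm},i}(t)$ be the set of in-neighbors of $i$ in this graph, and $d_i(t)$ the number of its out-neighbors. In both cases $i$ counts as its own neighbor, so $1\le d_i(t)\le N$.

**Assumption II.1.** For some integer $Q\ge1$, the union of the graphs $G_{\rm cmm}(t)$ over each window $sQ\le t<(s+1)Q$, $s=0,1,\dots$, is strongly connected.

### B. Probabilistic model

Agent $i$ has a hidden state $X_i\in\{c_1,\dots,c_C\}$, and edge $(i,j)$ carries a score $Y_{ij}\in\{r_1,\dots,r_R\}$ with observed value $y_{ij}$. The joint law is

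$$
\mathbb P\big(X_a=c_{\ell_a}\ \forall a,\ \ Y_{ab}=r_{h_{ab}}\ \forall (a,b)\in E_S\big)
=\prod_{a=1}^N p_{\ell_a}(\boldsymbol\gamma)\prod_{(a,b)\in E_S}p_{h_{ab}|\ell_a,\ell_b}(\boldsymbol\theta).
\tag{1}
$$

Here $p_\ell(\boldsymbol\gamma)$ is a probability mass function in $\ell$, and $p_{h|\ell,m}(\boldsymbol\theta)$ is one in $h$ for each $\ell,m$. The parameter-hyperparameter $z=(\boldsymbol\theta,\boldsymbol\gamma)$ ranges over a feasible set $\mathcal S=\mathcal S_\Theta\times\mathcal S_\Gamma$.

## III. Distributed Learning

The scheme has two components. We first present the classifier for a given estimate of $z$, and then the distributed computation of such an estimate.

### A. Local Bayesian classifier

Fix an estimate $(\hat{\boldsymbol\theta},\hat{\boldsymbol\gamma})$, at which all probabilities in this subsection are evaluated. Let $\boldsymbol Y_{N_i}$ collect the scores on the edges entering or leaving $i$. For an observation $\boldsymbol y_{N_i}$ of positive probability, the *soft classifier* is

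$$
u_i(c_\ell):=\mathbb P(X_i=c_\ell\mid \boldsymbol Y_{N_i}=\boldsymbol y_{N_i}),
$$

and the Maximum A Posteriori decision is a maximizer of $u_i$. The observation is summarized by three counts:

- $n_i^{\leftrightarrow}(h,k)$ is the number of agents $j$ joined to $i$ in both directions, with $y_{ij}=r_h$ and $y_{ji}=r_k$;
- $n_i^{\leftarrow}(h)$ is the number joined to $i$ only by $(j,i)$, with $y_{ji}=r_h$;
- $n_i^{\rightarrow}(h)$ is the number joined to $i$ only by $(i,j)$, with $y_{ij}=r_h$.

**Theorem III.1** ([1, Thm. III.1]). *For every agent $i$ and state $c_\ell$,*

$$
u_i(c_\ell)=\frac{v_i(c_\ell)}{\sum_{m=1}^C v_i(c_m)},\qquad
v_i(c_\ell):=p_\ell\,\pi_i^{\leftrightarrow}(c_\ell)\,\pi_i^{\leftarrow}(c_\ell)\,\pi_i^{\rightarrow}(c_\ell),
$$

*where, with the convention $0^0=1$,*

$$
\begin{aligned}
\pi_i^{\leftrightarrow}(c_\ell)&=\prod_{h,k=1}^R\Big(\sum_{m=1}^C p_m\,p_{h|\ell,m}\,p_{k|m,\ell}\Big)^{n_i^{\leftrightarrow}(h,k)},\\
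\pi_i^{\leftarrow}(c_\ell)&=\prod_{h=1}^R\Big(\sum_{m=1}^C p_m\,p_{h|m,\ell}\Big)^{n_i^{\leftarrow}(h)},\\
\pi_i^{\rightarrow}(c_\ell)&=\prod_{h=1}^R\Big(\sum_{m=1}^C p_m\,p_{h|\ell,m}\Big)^{n_i^{\rightarrow}(h)}.
\end{aligned}
\tag{2}
$$

See Appendix A for the proof. In [1] the first product is printed with upper limit $C$. Since $h$ and $k$ index scores, the intended limit is $R$, as in the proof given there.

### B. Distributed fully relaxed estimation

Let $n_i^{(h)}$ be the number of scores equal to $r_h$ that agent $i$ receives. The global score histogram is the probability vector $\boldsymbol\phi$ with entries $\phi^{(h)}=\frac1n\sum_i n_i^{(h)}$. The fully relaxed estimator of [1] treats all scores as independent, and so minimizes over $\mathcal S$ the normalized negative log-likelihood

$$
F(z):=\sum_{h=1}^R\phi^{(h)}g_h(z),\qquad
g_h(z):=-\log\sum_{\ell,m=1}^C p_{h|\ell,m}(\boldsymbol\theta)\,p_\ell(\boldsymbol\gamma)\,p_m(\boldsymbol\gamma).
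$$

To learn $\boldsymbol\phi$, the agents apply the push-sum recursion

$$
w_i(t+1)=\sum_{j\in N^I_{{\rm cmm},i}(t)}\frac{w_j(t)}{d_j(t)}
\tag{3}
$$

to vectors $\boldsymbol\xi_i(t)$ and scalars $\eta_i(t)$, starting from $\boldsymbol\xi_i(0)=(n_i^{(1)},\dots,n_i^{(R)})$ and $\eta_i(0)=n_i$. Agent $i$ forms the local histogram $\boldsymbol\phi_i(t):=\boldsymbol\xi_i(t)/\eta_i(t)$. From an arbitrary $z_i(0)\in\mathcal S$, it iterates

$$
z_i(t+1)=\Big[z_i(t)-\alpha\sum_{h=1}^R\phi_i^{(h)}(t)\,\nabla g_h(z_i(t))\Big]^+,
\tag{4}
$$

where $[\cdot]^+$ denotes Euclidean projection onto $\mathcal S$.

**Assumption III.2.** $\mathcal S$ is a compact convex subset of a finite-dimensional Euclidean space.

**Theorem III.3** ([1, Thm. III.6]). *Under Assumptions II.1 and III.2, let each $g_h$ be differentiable, with a bounded and $L$-Lipschitz gradient on $\mathcal S$, where $L>0$. If $0<\alpha<2/L$, then for every agent $i$ each limit point $\hat z$ of $\{z_i(t)\}$ is stationary for $F$ over $\mathcal S$, that is,*

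$$
\langle\nabla F(\hat z),\,z-\hat z\rangle\ge0\qquad\text{for all } z\in\mathcal S.
$$

See Appendix B for the proof. In [1] the smoothness hypothesis is placed on the Jacobian of $(g_1,\dots,g_R)$. Whether that matrix is measured in the operator or the Frobenius norm, its rows satisfy the hypothesis above with the same $L$.

## IV. Application to Anomaly Detection

In the binary testing model of [1], an agent is faulty (state 1) with probability $\gamma$ and sound (state 0) otherwise. A sound agent reports the true state of the agent it tests, while a faulty one reports a fair coin toss.

This model shows why (2) keeps reciprocal scores together. Suppose that $i$ and $j$ test each other, and condition on $X_i=0$. The events $Y_{ij}=0$ and $Y_{ji}=1$ have probabilities $1-\gamma$ and $\gamma/2$, yet they cannot both occur. The factorization must therefore run over neighbors rather than edges.

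As for estimation, a score equals 1 with probability $q(\gamma)=\gamma(\frac32-\gamma)$, which lies in $(0,\frac9{16}]$ for $0<\gamma\le1$. The costs $-\log q$ and $-\log(1-q)$ are smooth there, so Theorem III.3 applies on every interval $[\gamma_0,1]$ with $0<\gamma_0<1$.

## V. Conclusion

We have derived both theorems of [1] directly from the model and the update rules. The classifier has a product form because, once the unobserved scores are summed out, the state of each other agent occurs in just one factor. The estimator has stationary limit points because each local histogram contains all but a geometrically small fraction of the global one, which makes the gradient errors summable.

## Appendix

### A. Proof of Theorem III.1

Fix $i$ and $\ell$. For $j\ne i$, let $f_j(m)$ be the product of

- $p_{h|\ell,m}$, if $(i,j)\in E_S$ and $y_{ij}=r_h$, and
- $p_{k|m,\ell}$, if $(j,i)\in E_S$ and $y_{ji}=r_k$,

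where an absent edge contributes the factor 1.

Set $\ell_i=\ell$ in (1), and fix the scores incident to $i$ at their observed values. Sum over all remaining scores. Each occurs in exactly one factor, which sums to 1, so what is left is $p_\ell\prod_{j\ne i}p_{\ell_j}f_j(\ell_j)$. Now sum over the states of the other agents. By the distributive law,

$$
\mathbb P(X_i=c_\ell,\ \boldsymbol Y_{N_i}=\boldsymbol y_{N_i})
=p_\ell\sum_{(\ell_j)_{j\ne i}}\ \prod_{j\ne i}p_{\ell_j}f_j(\ell_j)
=p_\ell\prod_{j\ne i}\ \sum_{m=1}^C p_m f_j(m).
\tag{5}
$$

A non-neighbor of $i$ contributes $\sum_m p_m=1$ to the last product. A neighbor contributes the parenthesized sum in (2) that matches its edges and scores, and the exponents in (2) count these neighbors. Hence (5) equals $v_i(c_\ell)$, and dividing by the sum over $\ell$ gives $u_i(c_\ell)$. ∎

### B. Proof of Theorem III.3

We begin with the one-sided bound on the histograms. Inequalities between vectors are entrywise. Put

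$$
B:=NQ,\qquad \delta:=N^{-B},\qquad \varepsilon_t:=(1-\delta)^{\lfloor t/B\rfloor},
$$

so that $\sum_{t\ge0}\varepsilon_t=B/\delta$.

**Lemma A.1.** *Under Assumption II.1, for all $i$ and $t$ we have $\boldsymbol\phi_i(t)\ge(1-\varepsilon_t)\boldsymbol\phi$ and $\|\boldsymbol\phi_i(t)-\boldsymbol\phi\|_1\le2\varepsilon_t$.*

*Proof.* Recursion (3) is linear and preserves nonnegativity, positivity, and the sum over the agents. Hence $\sum_j\boldsymbol\xi_j(t)=n\boldsymbol\phi$, $\sum_j\eta_j(t)=n$ and $0<\eta_i(t)\le n$. The identity $\sum_h\xi_i^{(h)}(t)=\eta_i(t)$ persists from $t=0$, so $\boldsymbol\phi_i(t)$ is a probability vector.

Any solution of (3) that is nonnegative at time $kB$ satisfies

$$
w_i((k+1)B)\ge\delta\sum_{j=1}^N w_j(kB)\qquad\text{for all } i.
\tag{6}
$$

By linearity it suffices to check this when $w(kB)$ is a unit mass at one agent. The set of agents with positive mass never shrinks. Until it contains everyone, it grows in each window of length $Q$, because some edge of that window leaves it. After $B$ steps all masses are therefore positive. Each step divides the smallest positive mass by at most $N$, which proves (6).

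We now argue by induction on $k$. Let $\varepsilon=(1-\delta)^k$, and suppose that the vectors

$$
\boldsymbol w_i(t):=\boldsymbol\xi_i(t)-(1-\varepsilon)\,\eta_i(t)\,\boldsymbol\phi
$$

are nonnegative at $t=kB$, as they clearly are for $k=0$. They obey (3), so they remain nonnegative, and the first claim follows for $kB\le t<(k+1)B$. Their sum is $n\varepsilon\boldsymbol\phi$, so at $t=(k+1)B$ inequality (6) gives

$$
\boldsymbol w_i(t)\ge\delta n\varepsilon\,\boldsymbol\phi\ge\delta\varepsilon\,\eta_i(t)\,\boldsymbol\phi .
$$

This is the induction hypothesis with $(1-\delta)\varepsilon$ in place of $\varepsilon$.

Finally, $\boldsymbol\phi_i(t)-\boldsymbol\phi$ is the difference of $\boldsymbol\phi_i(t)-(1-\varepsilon_t)\boldsymbol\phi$ and $\varepsilon_t\boldsymbol\phi$. Both are nonnegative with entries summing to $\varepsilon_t$, which gives the second claim. ∎

We turn to the theorem. Fix $i$, and write $z_t:=z_i(t)$ and $\Delta_t:=z_{t+1}-z_t$. Let $a_t$ be the sum over $h$ in (4), and let $M$ bound every $\|\nabla g_h\|$ on $\mathcal S$. By Lemma A.1, $\|a_t-\nabla F(z_t)\|\le2M\varepsilon_t$.

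Since $z_{t+1}$ is the point of the convex set $\mathcal S$ nearest to $z_t-\alpha a_t$, we have $\langle\alpha a_t+\Delta_t,\,z-z_{t+1}\rangle\ge0$ for all $z\in\mathcal S$. With $K:=2M\operatorname{diam}\mathcal S$, it follows that

$$
\big\langle\nabla F(z_t)+\Delta_t/\alpha,\ z-z_{t+1}\big\rangle\ge-K\varepsilon_t\qquad\text{for all } z\in\mathcal S.
\tag{7}
$$

The gradient $\nabla F$ is a convex combination of the $\nabla g_h$, so it is $L$-Lipschitz. Integrating it along the segment from $z_t$ to $z_{t+1}$, and then using (7) with $z=z_t$, we get

$$
F(z_{t+1})-F(z_t)\le\langle\nabla F(z_t),\Delta_t\rangle+\frac L2\|\Delta_t\|^2
\le K\varepsilon_t-\Big(\frac1\alpha-\frac L2\Big)\|\Delta_t\|^2 .
$$

Summing over $t$ yields

$$
\Big(\frac1\alpha-\frac L2\Big)\sum_{t\ge0}\|\Delta_t\|^2\le F(z_0)-\min_{\mathcal S}F+\frac{KB}{\delta}<\infty .
$$

Because $\alpha<2/L$, this forces $\Delta_t\to0$. Along a subsequence with $z_t\to\hat z$ we therefore also have $z_{t+1}\to\hat z$. Passing to the limit in (7) gives $\langle\nabla F(\hat z),z-\hat z\rangle\ge0$ for every $z\in\mathcal S$. ∎
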